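\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{Two-Sided Bounds on the Average Risk of Convex SGD,\\ and Learning Rate Selection via Mirrored Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning rate diagnostics for stochastic gradient descent (SGD) try to decide whether noise is what limits the run at hand. Beyond least squares, the cost of noise on a given problem is known mainly through upper bounds and asymptotics. We bound it from both sides, for the excess risk averaged along the trajectory. For convex $L$-smooth losses and learning rates at most $1/(4L)$, this risk is bounded above by an explicit expression: a Moreau envelope of the objective, evaluated after moving all the noise of the run to the starting point. If the objective satisfies a doubling condition around its minimizer, the expression is also a lower bound for constant learning rates, up to a factor that depends only on the doubling constant. Neither bound needs strong convexity or more than two moments of the noise, and the constants do not depend on the dimension. We then show that splitting measures the noise term. When the noise covariance is bounded, two independent threads and a reflection of one through the other certify this term on every such convex problem, with a remainder that involves the operator norm of the covariance in place of its trace. Under both conditions, given a horizon and a target accuracy, halving the learning rate until the certificate is small competes with the best deterministic schedule for that particular problem, up to this remainder and a factor depending on the doubling constant and the confidence level.
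\end{abstract}

\section{Introduction}

Consider a convex risk $F(\theta)=\E[f(\theta,Z)]$ on $\R^d$ with a minimizer $\theta^*$, and let $g(\theta,Z)$ be the gradient of the loss. Given i.i.d.\ data $Z_1,Z_2,\dots$, SGD performs the updates
\begin{equation}\label{sgd}
\theta_{t+1}=\theta_t-\eta_t\,g(\theta_t,Z_{t+1}).
\end{equation}
A larger learning rate travels farther and injects more noise. To choose it well, one has to know what the noise costs on the problem being solved.

Sordello, Dalmasso, He and Su \cite{split} proposed to find this out by splitting. Their method, SplitSGD, starts two independent threads from one iterate and lowers the learning rate when the gradients of the threads stop agreeing. They attribute its robustness to an adaptation to the local geometry of $F$. Their guarantees for the diagnostic cover two limits: a vanishing learning rate, and an infinitely long run on a strongly convex objective. This leaves two questions. Which geometric quantity determines the cost of noise in a finite run? Can two threads measure it?

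We answer both for the excess risk averaged along the trajectory. Put
\[
h(z)=F(\theta^*+z)-F(\theta^*),\qquad h_s(z)=\min_y\Big\{h(y)+\frac{\|z-y\|^2}{2s}\Big\},
\]
so that $h_s$ is the Moreau envelope of the excess risk. Suppose that the losses are convex and $L$-smooth, and that $h(\pm2z)\le\beta h(z)$ for all $z$. We prove that for every constant learning rate $\eta\le1/(4L)$ and every $T\ge4$,
\begin{equation}\label{formula}
\frac1T\sum_{t<T}\E\big[F(\theta_t)-F(\theta^*)\big]\ \asymp\
\underbrace{h_{\eta T}(\theta_0-\theta^*)}_{B(\eta)}
+\underbrace{\E\,h_{\eta T}\Big(-\eta\sum_{t=1}^{T}g(\theta^*,Z_t)\Big)}_{N(\eta)} ,
\end{equation}
with constants that depend only on $\beta$. The right side involves no dynamics. The bias $B$ is comparable to the average risk of noiseless gradient descent. The noise term $N$ depends on the gradient noise only through its law at $\theta^*$. The doubling condition holds for least squares and, under mild conditions on the response, for Huber and logistic regression. A version of both inequalities holds without it (Theorem~\ref{thm:risk}).

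The term $N$ involves $\theta^*$, so it cannot be computed directly. Our second result shows that a split run measures it. We compare the gradient at one thread with the gradient at its mirror image through the other. If the noise covariance has operator norm at most $\sigma^2$, one realization of this statistic bounds the risk of the first thread, up to the bias and a remainder of order $\eta\sigma^2$ (Theorem~\ref{thm:cert}). This needs no doubling. The classical bound charges $\eta$ times the trace of the covariance, which can be $d$ times larger. Combining the two results gives a halving rule whose guarantee refers to the best schedule for the individual problem (Theorem~\ref{thm:select}).

\subsection{Related work}

Tests of stationarity for SGD have been built from inner products of successive gradients \cite{pflug,chee}, from the distance travelled \cite{pesme}, and from two runs that share their data \cite{lixie}. Independent threads appear in HiGrad \cite{higrad} and in SplitSGD \cite{split}, from which we take the idea of using them to set the learning rate. Pesme, Dieuleveut and Flammarion \cite{pesme} analyze an oracle that balances the two terms of a worst-case bound. We do not test stationarity, which may never be reached when $F$ has flat directions. We measure the effect of the noise on the risk.

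Worst-case bounds for convex SGD are classical \cite{njls,needell}, and exact worst cases have recently been computed \cite{grimmer,condat}. The results closest to \eqref{formula} are the problem-specific bounds for least squares \cite{db16,jain,zou,wu,zhao}, several of which have matching lower bounds. They also cover averaged or last iterates, but they rely on the linearity of the recursion. For other losses there are upper bounds in terms of curvature \cite{bach,mmz}, expansions for small learning rates under strong convexity \cite{ddb}, and high-dimensional limits for Gaussian data \cite{collins}. Jiang and Pananjady \cite{jiang} study instance optimality over all algorithms for strongly convex problems. We know of no earlier finite-sample, two-sided description of the risk of SGD that is valid problem by problem over a comparably wide class. In spirit, \eqref{formula} resembles Chatterjee's description of least squares under a convex constraint \cite{chatterjee}.

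The proofs borrow three ideas. Davis and Drusvyatskiy \cite{dd} use the Moreau envelope as a potential for SGD. Averaging a potential over the noise still to come is familiar from Lindeberg's method and from random playout in online learning \cite{rss}. Bounding the probability of an event by conditioning on it goes back to Marton \cite{marton}.

\section{The mirrored splitting algorithm}

We describe the diagnostic first, and then the rule that uses it.

\subsection{Diagnostic via mirrored splitting}

Run two threads $\theta^{(1)}_t,\theta^{(2)}_t$ of \eqref{sgd} from $\theta_0$, with the same constant learning rate and independent data. Write
\[
\Delta_t=\theta^{(1)}_t-\theta^{(2)}_t,\qquad \tilde\theta_t=2\theta^{(2)}_t-\theta^{(1)}_t .
\]

\begin{definition}
The mirrored disagreement of the two threads is
\[
D=\frac1T\sum_{t<T}\mu_t,\qquad \mu_t=\ip{\nabla F(\theta^{(1)}_t)-\nabla F(\tilde\theta_t)}{\Delta_t}.
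\]
\end{definition}

Convexity gives $\mu_t\ge0$. The statistic ignores any separation of the threads along directions in which $F$ is affine. The reflection is there because two points can both be close to a third, as measured by gradient differences, without being close to each other. Probing both sides of the second thread restores enough transitivity for our proof.

Algorithm~\ref{alg:diag} estimates $D$ by evaluating both gradients on the same fresh data. Its sample size can exploit a known constant $K$ such that $\E X^2\le K(\E X)^2$ for every $X=\ip{g(a,Z)-g(b,Z)}{a-b}$ with $a,b\in\R^d$. If no such constant is known, set $K=\infty$. For additive noise one has $K=1$, and a single sample gives $\mu_t$ exactly.

\begin{algorithm}[ht]
\caption{Diagnostic$(\eta,T,\varepsilon,\delta')$}\label{alg:diag}
\begin{algorithmic}[1]
\State Run two independent threads from $\theta_0$ for $T$ steps with learning rate $\eta$
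\For{$t=0,\dots,T-1$}
\State $m_t=\max\big\{1,\ \lceil 8\log(1/\delta')\min\{K,\,L\|\Delta_t\|^2/(\varepsilon T)\}\rceil\big\}$
\State $\hat\mu_t=$ the mean of $\ip{g(\theta^{(1)}_t,Z)-g(\tilde\theta_t,Z)}{\Delta_t}$ over $m_t$ fresh copies of $Z$
\EndFor
\State \Return $\hat D=T^{-1}\sum_{t<T}\hat\mu_t$ and $\hat\theta=T^{-1}\sum_{t<T}\theta^{(1)}_t$
\end{algorithmic}
\end{algorithm}

\subsection{The algorithm}

Algorithm~\ref{alg:main} halves the learning rate until the disagreement falls below a tolerance $\varepsilon$. It uses $L$ and a bound $\sigma^2$ on the noise variance in any single direction. It uses no function values, and no knowledge of $\beta$, of the curvature profile of $F$, or of the distance to $\theta^*$. Unlike SplitSGD, it restarts from $\theta_0$ after each halving.

\begin{algorithm}[ht]
\caption{MirrorSplit$(T,\varepsilon,\delta)$}\label{alg:main}
\begin{algorithmic}[1]
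\State $\gamma_0=\min\{1/(4L),\ \delta\varepsilon/\sigma^2\}$
\For{$j=0,1,2,\dots$}
\State $\gamma_j=2^{-j}\gamma_0$
\State $(\hat D_j,\hat\theta_j)=\text{Diagnostic}\big(\gamma_j,T,\varepsilon,\delta/(8(j+1)^2)\big)$
\State \textbf{if} $\hat D_j\le\varepsilon$ \textbf{then return} $\hat\theta_j$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical guarantees for the risk and the diagnostic}

The first assumption is in force throughout. The other two are invoked where needed. The starting point $\theta_0$ is deterministic.

\begin{assumption}\label{a:smooth}
Almost surely $f(\cdot,Z)$ is convex with an $L$-Lipschitz gradient. The risk $F$ is finite and has a minimizer $\theta^*$, $\E g(\theta,Z)=\nabla F(\theta)$ for all $\theta$, and $\E\|g(\theta^*,Z)\|^2<\infty$.
\end{assumption}

This includes additive noise, for which $f(\theta,Z)=F(\theta)+\ip{Z}{\theta}$.

\begin{assumption}[Doubling]\label{a:doubling}
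There is $\beta\ge4$ such that $h^\sharp(z):=\max\{h(2z),h(-2z)\}\le\beta h(z)$ for all $z$.
\end{assumption}

\begin{assumption}\label{a:noise}
There is $\sigma>0$ such that $\operatorname{Cov}(g(\theta,Z))\preceq\sigma^2I$ for all $\theta$.
\end{assumption}

Consider a deterministic schedule $\eta_0,\dots,\eta_{T-1}>0$ with sum $s$. We call it \emph{admissible} if $\eta_t\le\min\{1/(4L),\,s/4\}$ for all $t$. For a constant learning rate this means $\eta\le1/(4L)$ and $T\ge4$. With $z_t=\theta_t-\theta^*$ and $\xi_t=g(\theta^*,Z_{t+1})$, define
\[
R=\frac1s\sum_{t<T}\eta_t\,\E h(z_t),\qquad
R^\sharp=\frac1s\sum_{t<T}\eta_t\,\E h^\sharp(z_t),\qquad
W=-\sum_{t<T}\eta_t\xi_t,\qquad
\overline W=-\frac sT\sum_{t<T}\xi_t .
\]
We call $R$ the \emph{average risk}. The quantity $R^\sharp$ is the same average after stretching and reflecting the iterates around $\theta^*$. For a constant learning rate, $W=\overline W$. We write $\Sigma$ for the covariance of $\xi_0$.

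\begin{theorem}\label{thm:risk}
Under Assumption~\ref{a:smooth}, every admissible schedule satisfies
\[
R\le 6\,\E h_s(z_0+2W)\qquad\text{and}\qquad R^\sharp\ge\frac18\,\E h_s\big(z_0+\overline W/8\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:risk}. If the point $y$ in the definition of $h_s$ is chosen before $W$ is seen, the upper bound for a constant learning rate becomes the classical one,
\begin{equation}\label{classical}
R\le 6\Big(h(y)+\frac{\|z_0-y\|^2}{2\eta T}+2\eta\Tr\Sigma\Big).
\end{equation}
Theorem~\ref{thm:risk} says that the comparison point may depend on the noise. Under doubling, no further improvement is possible beyond constants.

\begin{corollary}\label{cor:formula}
Under Assumptions~\ref{a:smooth} and~\ref{a:doubling}, every admissible constant learning rate $\eta$ satisfies
\[
\frac{B(\eta)+N(\eta)}{9\beta^5}\ \le\ R\ \le\ 3\beta^2\big(B(\eta)+N(\eta)\big),
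\]
with $B$ and $N$ as in \eqref{formula}. The lower bound holds for every admissible schedule, with $\eta=s/T$.
\end{corollary}

This is also proved in Appendix~\ref{app:risk}. Under the same assumptions it has four consequences for admissible schedules, each valid up to the factor $27\beta^7$.
\begin{enumerate}
\item \emph{The average risk is comparable to a convex function of the constant learning rate.} Indeed $B+N$ is convex in $\eta$, because $h_s(z)$ is jointly convex in $(s,z)$.
\item \emph{No schedule has a smaller average risk than the constant one with the same mean.}
\item \emph{The linear scaling rule \cite{goyal} holds without a diffusion limit.} With a constant learning rate and mini-batches of size $b$, the expression $B+N$ depends on $(\eta,b,T)$ only through $\eta T$ and the sample size $bT$.
\item \emph{A smaller objective is no harder.} Take two problems with the same $z_0$, the same law of $\xi_0$ and the same constant learning rate. If $h\le h'$ and $h'$ is doubling, then $R\le27\beta^7R'$. Here $h$ need not be doubling.
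\end{enumerate}

We now turn to the diagnostic. The next theorem shows that the observable quantity $D$ can take the place of $N$, and that one pair of threads suffices.

\begin{theorem}\label{thm:cert}
Let Assumption~\ref{a:smooth} hold, and let $\eta$ be an admissible constant learning rate.
\begin{enumerate}
\item[(a)] $R\le4B(\eta)+8\,\E D$. If Assumption~\ref{a:doubling} holds, then conversely $B(\eta)\le8\beta R$ and $\E D\le\beta^3R$.
\item[(b)] If Assumption~\ref{a:noise} holds and $\delta\in(0,1)$, then with probability at least $1-\delta$,
\[
\frac1T\sum_{t<T}\big(F(\theta^{(1)}_t)-F(\theta^*)\big)\le4B(\eta)+8D+\frac{4\eta\sigma^2}{\delta}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:cert}. Part (b) does not require $D$ to concentrate around its mean. It shows directly that the threads are unlikely to agree while the first one performs badly.

Finally, we give the guarantee for Algorithm~\ref{alg:main}. The competing schedule may be chosen with full knowledge of $F$, $\theta_0$ and the law of the data.

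\begin{theorem}\label{thm:select}
Let Assumptions~\ref{a:smooth}, \ref{a:doubling} and~\ref{a:noise} hold. Fix $T\ge4$, $\varepsilon>0$ and $\delta\in(0,1)$, and put $C_\beta=120\beta^{10}$. Suppose that some admissible schedule of length $T$ satisfies
\[
R+\sigma^2\,\frac sT\le\frac{\delta\varepsilon}{C_\beta}.
\]
Then, with probability at least $1-\delta$, Algorithm~\ref{alg:main} stops after at most $2+\log_2(C_\beta d)$ diagnostics and returns a point $\hat\theta$ with $F(\hat\theta)-F(\theta^*)\le50\varepsilon$.
\end{theorem}

\begin{proof}
We first find a learning rate on the grid that is likely to be accepted. Put $\varepsilon_*=\delta\varepsilon/C_\beta$ and
\[
\bar\eta=s/T,\qquad \eta_{\min}=\min\{1/(4L),\ \varepsilon_*/(d\sigma^2)\},\qquad \eta'=\max\{\bar\eta,\eta_{\min}\}.
\]
The hypothesis gives $\gamma_0/(C_\beta d)\le\eta'\le\gamma_0$. By Corollary~\ref{cor:formula}, $B(\bar\eta)+N(\bar\eta)\le9\beta^5\varepsilon_*$. The function $B$ is nonincreasing, and the choice $y=0$ gives $N(\eta_{\min})\le\eta_{\min}d\sigma^2/2\le\varepsilon_*/2$. Hence $B(\eta')+N(\eta')\le10\beta^5\varepsilon_*$.

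Let $J$ be the first index with $\gamma_J\le\eta'$. Then $\gamma_J>\eta'/2$ and $J+1\le2+\log_2(C_\beta d)$. Lemma~\ref{lem:env}(ii) gives
\[
B(\gamma_J)+N(\gamma_J)\le2B(\eta')+N(\eta')\le20\beta^5\varepsilon_* .
\]
Imagine that all diagnostics are run, whether or not the algorithm has stopped. The estimate $\hat D_J$ is nonnegative and is unbiased for $D_J$ given the threads. By Theorem~\ref{thm:cert}(a) and Corollary~\ref{cor:formula},
\[
\E\hat D_J\le\beta^3\cdot3\beta^2\cdot20\beta^5\varepsilon_*=\delta\varepsilon/2 .
\]
By Markov's inequality, the algorithm stops at some $j\le J$ except with probability $\delta/2$.

It remains to show that any such run is good if it is accepted. Apply Theorem~\ref{thm:cert}(b) to run $j$ with failure probability $2^{-j}\delta/8$. The remainder is then $32\gamma_0\sigma^2/\delta\le32\varepsilon$. By convexity, except with probability $\delta/4$,
\[
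F(\hat\theta_j)-F(\theta^*)\le4B(\gamma_j)+8D_j+32\varepsilon\qquad\text{for all }j.
\]
By Lemma~\ref{lem:measure}, except with probability $\sum_j\delta/(8(j+1)^2)\le\delta/4$, every run with $\hat D_j\le\varepsilon$ has $D_j\le2\varepsilon$. For $j\le J$ we have $4B(\gamma_j)\le4B(\gamma_J)\le80\beta^5\varepsilon_*\le\varepsilon$. The excess risk of the output is therefore at most $49\varepsilon$.
\end{proof}

Each diagnostic uses $2T$ SGD steps and $2\sum_tm_t$ further gradients. When $K$ is finite, $m_t\le1+8K\log(1/\delta')$. In general, the map $\theta\mapsto\theta-\eta\nabla F(\theta)$ is nonexpansive, so $\E\|\Delta_t\|^2\le2\eta^2Td\sigma^2$. Since $\gamma_j\le\varepsilon/\sigma^2$, this gives $\E m_t\le1+16(Ld\varepsilon/\sigma^2)\log(1/\delta')$.

The term $\sigma^2s/T$ in Theorem~\ref{thm:select} is the classical price of the noise in a single direction. When the noise has comparable size in all directions, as assumed in \cite{split} in terms of covariances, this price cannot be avoided. We state the condition with first moments.

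\begin{proposition}\label{prop:floor}
Let Assumptions~\ref{a:smooth} and~\ref{a:doubling} hold, let $h(z_0)>0$, and suppose that $\E|\ip{v}{\xi_0}|\ge\sigma_0$ for all unit vectors $v$. Then every admissible schedule with $R\le h(z_0)/(18\beta^5)$ satisfies $\sigma_0^2\,s/T\le6000\beta^7R$.
\end{proposition}

The proof is in Appendix~\ref{app:floor}. Thus, when $\sigma/\sigma_0$ is bounded and the target is well below the initial risk, the hypothesis of Theorem~\ref{thm:select} is, up to constants, a condition on $R$ alone.

\section{Examples}

We evaluate the bounds on several problems. The learning rate is constant and admissible, and $s=\eta T$.

\subsection{Quadratic objectives}

\textbf{Least squares.} With bounded features and a square-integrable response, $h(z)=\frac12z^\top Hz$ and $\beta=4$. The model need not be well specified. Corollary~\ref{cor:formula} gives, with absolute constants,
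\[
R\asymp z_0^\top H(I+sH)^{-1}z_0+\eta\Tr\big(sH(I+sH)^{-1}\Sigma\big).
\]
By Theorem~\ref{thm:risk}, the upper bound extends to every problem that satisfies Assumption~\ref{a:smooth} and $h(z)\le\frac12z^\top Hz$.

\textbf{The gain over worst-case tuning.} Let $H$ have eigenvalues $i^{-a}$ with $a>1$, let the noise be additive and standard Gaussian, and let $s\ge1$. Then $N\asymp\eta\min\{d,s^{1/a}\}$, with constants depending on $a$, whereas \eqref{classical} charges $\eta d$. For $d>s^{1/a}$, the learning rate that keeps the noise term of \eqref{classical} below a target is smaller, by a factor of order $d/s^{1/a}$, than the one that keeps $N$ below it.

\subsection{Non-quadratic objectives}

We use the following observation. If $\psi$ is even, $\psi(0)=0$, and $\psi''$ is nonnegative and nonincreasing on $[0,\infty)$, then $\psi'(2a)\le2\psi'(a)$ for $a\ge0$. Hence $\psi(\pm2a)\le4\psi(a)$.

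\textbf{Huber regression.} Let the features $x$ be bounded. Let the error $\zeta$ be integrable and independent of $x$, with a symmetric unimodal density. Then $h(z)=\E\psi(\ip{x}{z})$ with $\psi''(a)=\P(|a-\zeta|\le1)$. So $\beta=4$, whatever the distribution of $x$.

\textbf{Logistic regression.} Let the model be well specified, with bounded features and $|\ip{x}{\theta^*}|\le b$. The function $\ell(a)=\log(1+e^a)$ satisfies $|(\log\ell'')'|\le1$. Therefore $h(z)$ lies between $e^{-b}$ and $e^b$ times $\E\log\cosh(\ip{x}{z}/2)$, and $\beta=4e^{2b}$. The iterates need not stay near $\theta^*$.

\textbf{A case where the Hessian misleads.} Let $h(z)=\|z\|^2/2$ for $\|z\|\le1$ and $h(z)=\|z\|-1/2$ otherwise, with additive standard Gaussian noise. Then $\beta=4$ and $h_s(z)\asymp\min\{\|z\|^2/(1+s),\|z\|\}$. For $s\ge1$ we obtain
\[
N\asymp\eta\min\{d,\sqrt{Td}\}.
\]
Both \eqref{classical} and the quadratic approximation at $\theta^*$ predict $\eta d$, which is too large by the factor $\sqrt{d/T}$ when $T\le d$.

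\textbf{Doubling cannot be dropped from the lower bound on $R$.} Let $d=1$, $F(\theta)=\frac12(\theta_+)^2$ and $\theta_0=\theta^*=0$, with additive noise uniform on $\{-1,1\}$. By induction, $\theta_t\le1$ and $\E\theta_T^2\le\eta^2T$. Since $\eta\sum_{t<T}\E(\theta_t)_+=-\E\theta_T\le\eta\sqrt T$, we get $R\le1/(2\sqrt T)$. However, $N=\eta^2T/(4(1+\eta T))$ tends to $\eta/4$. This is why Theorem~\ref{thm:risk} is stated with $R^\sharp$.

\subsection{Comparison with the gradient coherence}

Append $d'$ coordinates on which $F$ does not depend, and give them independent additive standard Gaussian noise. This leaves $R$, $B$, $N$ and $D$ unchanged. The gradient coherence of \cite{split} is the inner product of the gradients of the two threads, each averaged over a window. It acquires a sum of $d'$ independent symmetric terms. As $d'\to\infty$, its sign therefore approaches a fair coin, whatever the learning rate. That statistic reacts to all of the noise, while $D$ ignores noise that cannot affect the risk.

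\section{Conclusion and Future Work}

For smooth convex losses with a doubling objective, the average risk of constant-rate SGD is given, up to constants, by the static expression \eqref{formula}. The disagreement of two independent threads measures its noise part. With a bounded noise covariance, this yields a learning rate rule with a guarantee for each individual problem.

The results have limits. The lower bounds concern the risk averaged along the trajectory. They do not apply to the averaged iterate, or to the last iterate after a decay of the learning rate, both of which can be much better on least squares \cite{db16,ge}. Our constants are large and we report no experiments. We also do not analyze the original SplitSGD schedule. Natural next steps are two-sided bounds for momentum and for annealed last iterates, and a rule that continues from the merged threads without restarting.

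\appendix

\section{Lemmas}

Under Assumption~\ref{a:smooth} all iterates have finite second moments and $h$ grows at most quadratically. All expectations below are therefore finite.

\begin{lemma}\label{lem:basic}
Let Assumption~\ref{a:smooth} hold, and let $z,y\in\R^d$.
\begin{enumerate}
\item[(i)] The vector $r=g(\theta^*+z,Z)-g(\theta^*,Z)$ satisfies $\E r=\nabla h(z)$ and $\|\nabla h(z)\|^2\le\E\|r\|^2\le2Lh(z)$.
\item[(ii)] $\ip{\nabla h(z)}{z-y}\le2h(2z)+h(-y)-3h(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The standard inequality for smooth convex functions gives
\[
\|r\|^2\le2L\big(f(\theta^*+z,Z)-f(\theta^*,Z)-\ip{g(\theta^*,Z)}{z}\big).
\]
Taking expectations proves (i). For (ii), convexity gives $\ip{\nabla h(z)}{z}\le h(2z)-h(z)$ and $\ip{\nabla h(z)}{-y-z}\le h(-y)-h(z)$. Add twice the first inequality to the second.
\end{proof}

\begin{lemma}\label{lem:env}
Let $k:\R^d\to[0,\infty)$ be convex with $k(0)=0$, and let $k_\lambda$ be its Moreau envelope.
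\begin{enumerate}
\item[(i)] Let $X$ be centered and square integrable, and put $V(z)=\E k_\lambda(z+X)$. Then $V$ is convex with a $(1/\lambda)$-Lipschitz gradient. If $y$ attains the minimum defining $k_\lambda(z+X)$, then
\[
\lambda\nabla V(z)=z-\E y,\qquad \E k(y)\le V(z).
\]
\item[(ii)] For $0<c\le1$ we have $k_\lambda\le k_{c\lambda}\le k_\lambda/c$ and $k_{c\lambda}(cz)\le c\,k_\lambda(z)$.
\item[(iii)] Under Assumption~\ref{a:doubling}, both $\phi=h$ and $\phi=h_\lambda$ satisfy
\[
\phi(\pm2z)\le\beta\phi(z),\qquad \phi(a\pm b)\le\tfrac\beta2\big(\phi(a)+\phi(b)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
It is classical that $k_\lambda$ is convex and has the $(1/\lambda)$-Lipschitz gradient $\nabla k_\lambda(w)=(w-y(w))/\lambda$, where $y(w)$ is the minimizer. Part (i) follows by taking expectations at $w=z+X$, since $\E X=0$.

The first two inequalities in (ii) hold before minimizing over $y$. For the third, use the candidate $cy(z)$ and the bound $k(cy)\le ck(y)$.

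In (iii), the first inequality for $h_\lambda$ follows from the candidate $\pm2y(z)$, because $\beta\ge4$. The second follows from $\phi(a\pm b)\le\frac12\phi(2a)+\frac12\phi(\pm2b)$.
\end{proof}

\begin{lemma}\label{lem:measure}
Under Assumption~\ref{a:smooth}, Algorithm~\ref{alg:diag} satisfies $\P(\hat D\le\varepsilon\text{ and }D>2\varepsilon)\le\delta'$.
\end{lemma}

\begin{proof}
Condition on both threads, and suppose that $S:=TD>2\varepsilon T$. The variables averaged at time $t$ are independent copies of a variable $X_t\in[0,2L\|\Delta_t\|^2]$ with mean $\mu_t\le S$. Their second moment is at most $2L\|\Delta_t\|^2\mu_t$, and at most $K\mu_t^2$ if $K$ is finite. Whichever term attains the minimum in $m_t$,
\[
\frac{\E X_t^2}{m_t}\le\frac{S\mu_t}{8\log(1/\delta')},\qquad\text{so}\qquad v:=\sum_t\frac{\E X_t^2}{m_t}\le\frac{S^2}{8\log(1/\delta')}.
\]
For $X\ge0$ and $\lambda\ge0$ we have $\E e^{-\lambda X}\le\exp(-\lambda\E X+\lambda^2\E X^2/2)$. Chernoff's bound then gives
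\[
\P(\hat D\le\varepsilon)\le\P(T\hat D\le S/2)\le e^{-S^2/(8v)}\le\delta' .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:risk} and Corollary~\ref{cor:formula}}\label{app:risk}

Write the update as
\[
z_{t+1}=z_t-\eta_t\xi_t-\eta_tr_t,\qquad r_t=g(\theta_t,Z_{t+1})-g(\theta^*,Z_{t+1}),
\]
and let $\E_t$ denote expectation given $Z_1,\dots,Z_t$. In both halves of the proof the potential already contains the future noise. Revealing $\xi_t$ then costs nothing, and only $r_t$ has to be controlled.

\medskip\noindent\textbf{The upper bound.} For $0\le t\le T$ define the deterministic convex functions
\[
V_t(z)=\E\,h_s\Big(z-2\sum_{t\le i<T}\eta_i\xi_i\Big).
\]
Then $V_t(z)=\E V_{t+1}(z-2\eta_t\xi_t)\ge V_{t+1}(z)$, by Jensen's inequality. The point $z_{t+1}$ is the midpoint of $z_t-2\eta_t\xi_t$ and $z_t-2\eta_tr_t$. Convexity and smoothness of $V_{t+1}$, together with Lemma~\ref{lem:basic}(i), give
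\begin{align*}
\E_tV_{t+1}(z_{t+1})&\le\tfrac12V_t(z_t)+\tfrac12\E_tV_{t+1}(z_t-2\eta_tr_t)\\
&\le V_t(z_t)-\eta_t\ip{\nabla V_{t+1}(z_t)}{\nabla h(z_t)}+\frac{2L\eta_t^2}{s}h(z_t).
\end{align*}
For every fixed $z$, Lemma~\ref{lem:env}(i) and the convexity of $h$ give
\[
s\ip{\nabla V_{t+1}(z)}{\nabla h(z)}=\E\ip{\nabla h(z)}{z-y}\ge h(z)-\E h(y)\ge h(z)-V_t(z).
\]
Put $v_t=\E V_t(z_t)$. Since $2L\eta_t\le1/2$,
\[
v_{t+1}\le\Big(1+\frac{\eta_t}{s}\Big)v_t-\frac{\eta_t}{2s}\E h(z_t).
\]
All partial products of the factors $1+\eta_t/s$ lie in $[1,e]$. Unrolling gives $0\le v_T\le ev_0-R/2$. Hence $R\le2e\,\E h_s(z_0+2W)$, which proves the first claim.

\medskip\noindent\textbf{The lower bound.} The indices $n$ with $\sum_{i\le n}\eta_i>s/2$ carry total weight at least $s/2$. One of them therefore satisfies $\E h^\sharp(z_n)\le2R^\sharp$. Fix such an $n$. Since $\eta_n\le s/4$, we have $\alpha:=s^{-1}\sum_{i<n}\eta_i\ge1/4$.

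Let $k(z)=\max\{h(z),h(-z)\}$. This function is convex and $h\le k\le h^\sharp/2$. For $0\le t\le n$ define
\[
U_t(z)=\E\,k_{2s}\Big(z-\frac12\sum_{t\le i<n}\eta_i\xi_i\Big).
\]
As before, $U_t(z)=\E U_{t+1}(z-\eta_t\xi_t/2)\ge U_{t+1}(z)$. This time we use that $z_t-\eta_t\xi_t/2$ is the midpoint of $z_{t+1}$ and $z_t+\eta_tr_t$. It follows that
\begin{align*}
2U_t(z_t)&\le\E_tU_{t+1}(z_{t+1})+\E_tU_{t+1}(z_t+\eta_tr_t)\\
&\le\E_tU_{t+1}(z_{t+1})+U_t(z_t)+\eta_t\ip{\nabla U_{t+1}(z_t)}{\nabla h(z_t)}+\frac{L\eta_t^2}{2s}h(z_t).
\end{align*}
For every fixed $z$, Lemmas~\ref{lem:env}(i) and~\ref{lem:basic}(ii), with $h(-y)\le k(y)$, give
\[
2s\ip{\nabla U_{t+1}(z)}{\nabla h(z)}=\E\ip{\nabla h(z)}{z-y}\le2h^\sharp(z)+U_t(z)-3h(z).
\]
Put $u_t=\E U_t(z_t)$. Since $L\eta_t\le3$,
\[
u_t\le u_{t+1}+\frac{\eta_t}{s}\E h^\sharp(z_t)+\frac{\eta_t}{2s}u_t .
\]
Summing from any index up to $n-1$ shows that $\max_tu_t\le u_n+R^\sharp+\frac12\max_tu_t$. Also $u_n\le\E k(z_n)\le R^\sharp$. Therefore $u_0\le4R^\sharp$.

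The $\xi_i$ are i.i.d., so $\E[-\sum_{i<n}\eta_i\xi_i\mid\overline W]=\alpha\overline W$. Conditional Jensen gives $u_0\ge\E k_{2s}(z_0+\alpha\overline W/2)$. The map $c\mapsto\E k_{2s}(z_0+c\overline W)$ is convex and minimal at $0$, so it is nondecreasing for $c\ge0$. Finally, $k_{2s}\ge h_{2s}\ge h_s/2$. Hence
\[
4R^\sharp\ge u_0\ge\tfrac12\E h_s(z_0+\overline W/8),
\]
which proves the second claim.\hfill$\square$

\medskip\noindent\textbf{Proof of Corollary~\ref{cor:formula}.} For a constant learning rate, Theorem~\ref{thm:risk} and Lemma~\ref{lem:env}(iii) give $R\le6\cdot\frac\beta2(B+\beta N)\le3\beta^2(B+N)$.

For any admissible schedule, $R^\sharp\le\beta R$. Jensen's inequality and Theorem~\ref{thm:risk} give
\begin{equation}\label{bias}
B\le\E h_s(z_0+\overline W/8)\le8\beta R .
\end{equation}
Write $\overline W/8=(z_0+\overline W/8)-z_0$ and apply Lemma~\ref{lem:env}(iii):
\[
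N=\E h_s(\overline W)\le\beta^3\,\E h_s(\overline W/8)\le\beta^3\cdot\frac\beta2\cdot16\beta R=8\beta^5R .
\]
Since $8\beta\le\beta^5$, we conclude that $B+N\le9\beta^5R$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:cert}}\label{app:cert}

Condition on the second thread, so that $c_t=\theta^{(2)}_t-\theta^*$ is deterministic. By independence, the law of the first thread is unchanged. Write
\[
z_t=\theta^{(1)}_t-\theta^*,\qquad \epsilon_t=g(\theta^{(1)}_t,Z^{(1)}_{t+1})-\nabla F(\theta^{(1)}_t),\qquad \hat R=\frac1T\sum_{t<T}h(z_t).
\]
Let $A$ be any event for the first thread, of probability $p>0$, and let $\E_A$ denote expectation given $A$. Put $b_t=\E_A\epsilon_t$. We will show that
\begin{equation}\label{conditioned}
\E_A\hat R\le4B(\eta)+8\,\E_AD+4\eta\sum_{t<T}\|b_t\|^2 .
\end{equation}

\medskip\noindent\textbf{Step 1: the mirror controls a covariance.} Fix $t$, and let $z,z'$ be independent with the law of $z_t$ given $A$. Define the nonnegative convex function
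\[
G(w)=h(c_t+w)-h(c_t)-\ip{\nabla h(c_t)}{w},
\]
and put $w=z-c_t$ and $w'=z'-c_t$. When $z_t=z$, we have $\mu_t=\ip{\nabla G(w)}{w}+\ip{\nabla G(-w)}{-w}$, and both terms are nonnegative. By convexity,
\begin{align*}
\ip{\nabla G(w)}{w-w'}&=2\ip{\nabla G(w)}{w}+\ip{\nabla G(w)}{-w'-w}\\
&\le2\ip{\nabla G(w)}{w}+G(-w')\\
&\le2\ip{\nabla G(w)}{w}+\ip{\nabla G(-w')}{-w'}.
\end{align*}
Since $\E(z-z')=0$, taking expectations gives $\E\ip{\nabla h(z)}{z-z'}\le2\E_A\mu_t$.

\medskip\noindent\textbf{Step 2: the conditional mean descends.} Put $\bar z_t=\E_Az_t$, $\bar g_t=\E_A\nabla h(z_t)$ and $a_t=\E_Ah(z_t)$. Then $\bar z_{t+1}=\bar z_t-\eta\bar g_t-\eta b_t$. For any $u\in\R^d$, independence of $z$ and $z'$ and Step 1 give
\[
\ip{\bar g_t}{\bar z_t-u}=\E\ip{\nabla h(z)}{z-u}-\E\ip{\nabla h(z)}{z-z'}\ge a_t-h(u)-2\E_A\mu_t .
\]
Lemma~\ref{lem:basic}(i) gives $\eta\|\bar g_t\|^2\le2\eta La_t\le a_t/2$. By Young's inequality,
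\[
\|\bar z_{t+1}-u\|^2\le\Big(1+\frac1T\Big)\Big(\|\bar z_t-u\|^2-\frac32\eta a_t+2\eta h(u)+4\eta\E_A\mu_t\Big)+(1+T)\eta^2\|b_t\|^2 .
\]
On unrolling, all powers of $1+1/T$ lie in $[1,e]$. With $s=\eta T$ we obtain
\[
\frac32\,s\,\E_A\hat R\le e\Big(\|z_0-u\|^2+2sh(u)+4s\,\E_AD+2s\eta\sum_{t<T}\|b_t\|^2\Big).
\]
The minimum over $u$ of the first two terms in parentheses is $2sB(\eta)$. Since $2e/3<2$, this proves \eqref{conditioned}.

\medskip\noindent\textbf{Step 3: proof of (b).} The vectors $b_t$ are deterministic. Under the unconditioned law, the $\epsilon_t$ are martingale differences with conditional covariance at most $\sigma^2I$. Hence $Y=\sum_t\ip{b_t}{\epsilon_t}$ satisfies $\E Y^2\le\sigma^2\sum_t\|b_t\|^2$. On the other hand, $\E_AY=\sum_t\|b_t\|^2$ and $(\E_AY)^2\le\E Y^2/p$. Thus
\[
\sum_{t<T}\|b_t\|^2\le\sigma^2/p .
\]
Now take $A=\{\hat R>4B(\eta)+8D+4\eta\sigma^2/\delta\}$. If $p\ge\delta$, then \eqref{conditioned} contradicts the strict inequality that defines $A$. So $p<\delta$ for almost every second thread, and averaging over that thread proves (b).

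\medskip\noindent\textbf{Step 4: proof of (a).} Take $A$ to be the whole space, so that $b_t=0$. Averaging \eqref{conditioned} over the second thread gives $R\le4B(\eta)+8\E D$.

Suppose now that Assumption~\ref{a:doubling} holds. The bound on $B(\eta)$ is \eqref{bias}. Lemma~\ref{lem:basic}(ii) and $h(-y)\le\frac12h(-2y)$ give $\ip{\nabla h(z)}{z-y}\le2\beta h(z)+\frac\beta2h(y)$. Apply this in both orders to $z_t$ and $\tilde z_t=2c_t-z_t$:
\[
\mu_t=\tfrac12\ip{\nabla h(z_t)-\nabla h(\tilde z_t)}{z_t-\tilde z_t}\le\frac{5\beta}{4}\big(h(z_t)+h(\tilde z_t)\big).
\]
By Lemma~\ref{lem:env}(iii), $h(\tilde z_t)\le\frac\beta2\big(\beta h(c_t)+h(z_t)\big)$. The two threads have the same law, so
\[
\E D\le\frac{5\beta}{4}\Big(1+\frac\beta2+\frac{\beta^2}{2}\Big)R\le\beta^3R,
\]
where the last step uses $\beta\ge4$.\hfill$\square$

\section{Proof of Proposition~\ref{prop:floor}}\label{app:floor}

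Put $\eta=s/T$ and $\rho=9\beta^5R$. Then $\rho>0$, since $h(z_0)>0$. By Corollary~\ref{cor:formula} and the hypothesis, $B(\eta)+N(\eta)\le\rho\le h(z_0)/2$.

Let $y$ attain the minimum defining $h_s(z_0)$. Then $h(y)\le\rho$ and $\|z_0-y\|\le\sqrt{2s\rho}$. Choose $z$ on the segment from $y$ to $z_0$ with $h(z)=2\rho$. Convexity gives $\rho\le\|\nabla h(z)\|\sqrt{2s\rho}$, so $\|\nabla h(z)\|\ge q:=\sqrt{\rho/(2s)}$.

Since $\ip{\nabla h(z)}{z}\le h(2z)\le2\beta\rho$, the tangent plane at $z$ yields $h(u)\ge\ip{\nabla h(z)}{u}-2\beta\rho$ for all $u$. Let $v$ be the unit vector along $\nabla h(z)$. Multiplying by $q/\|\nabla h(z)\|\le1$ and using $h\ge0$, we get $h(u)\ge q\ip{v}{u}-2\beta\rho$. Taking envelopes,
\[
h_s(w)\ge q\ip{v}{w}-2\beta\rho-\rho/4 .
\]
As $h_s\ge0$, it follows that
\[
q\,\E\ip{v}{\overline W}_+\le N(\eta)+2\beta\rho+\rho/4\le3\beta\rho .
\]

Let $\chi_t$ be independent random signs. Symmetrization, Jensen's inequality and Khintchine's bound $\E|\sum_{t<T}\chi_t|\ge\sqrt{T/2}$ give
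\[
\E\Big|\sum_{t<T}\ip{v}{\xi_t}\Big|\ge\frac12\,\E\Big|\sum_{t<T}\chi_t\,|\ip{v}{\xi_t}|\Big|\ge\sigma_0\sqrt{T/8}.
\]
The variable $\ip{v}{\overline W}$ is centered, so $\E\ip{v}{\overline W}_+\ge\frac12\eta\sigma_0\sqrt{T/8}$. Combining the two bounds gives $\sigma_0\sqrt{\rho\eta}/8\le3\beta\rho$. Hence $\eta\sigma_0^2\le576\beta^2\rho\le6000\beta^7R$.\hfill$\square$

\end{document}
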